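# Osborne's Original Algorithm Is Twice as Fast as Its Randomized Variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osborne's 1960 algorithm balances a matrix by correcting its rows and columns in cyclic order. Cai, Altschuler and Diakonikolas recently proved that it obeys the same worst-case runtime bound as the variant that picks indices uniformly at random. In their experiments, however, the cyclic algorithm is clearly faster. We ask how the two algorithms compare on one and the same matrix, and show that they follow the same trajectory at two different speeds. For every matrix and every fixed order, $K$ cycles match $2K$ cycles' worth of random updates, up to lower-order terms: (1) the logarithms of the scalings differ by $\tilde O(K^{3/8})$, although their size can be about $\sqrt K$; (2) the scaled matrices nearly coincide at all but $\tilde O(K^{3/4})$ times; and (3) each algorithm nearly attains the norm reached by the other within $\tilde O(K^{3/4})$ further cycles. The bounds hold from the standard initialization and are polylogarithmic in the dimension. We also characterize, for each individual matrix, how many cycles it takes to reach a given norm.

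## 1 Introduction

Before computing the eigenvalues of a matrix $A$, numerical libraries replace it by a diagonal similarity $DAD^{-1}$ in which each row has the same norm as the corresponding column. This preconditioning step goes back to Osborne [Osb60] and to Parlett and Reinsch [PR69]. Taking entrywise powers reduces the $\ell_p$ version, $p<\infty$, to the following problem.

**Problem 1.** Given a non-negative $n\times n$ matrix $A$ with zero diagonal, find $u\in\mathbb R^n$ such that the matrix $M_{ij}(u)=A_{ij}e^{u(i)-u(j)}$ has row sums $r_i(u)$ equal to its column sums $c_i(u)$. Equivalently, minimize the entrywise norm
$$\varphi(u)=\|M(u)\|_1=\sum_{ij}M_{ij}(u).$$

We call $A$ *balanceable* if the directed graph $G_A$ of its nonzero entries is strongly connected. Let $d$ be the diameter of $G_A$, and put $\kappa=\sum_{ij}A_{ij}/\min_{A_{ij}>0}A_{ij}$ and $L=\log\kappa$.

An *update* of index $i$ adds $\frac12\log(c_i/r_i)$ to $u(i)$, which makes $r_i=c_i$. Osborne's original algorithm starts from $u=0$ and repeats a *cycle* that updates all indices in a fixed order. Random Osborne starts from $u=0$ and picks each index independently and uniformly. We call $n$ random updates an *epoch*. In expectation, an epoch costs as much as a cycle.

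After the first polynomial bounds for Problem 1 [ORY17], Altschuler and Parrilo [AP23] showed that random Osborne reaches normalized imbalance $\|r-c\|_1/\varphi\le\epsilon$ in $O(L\epsilon^{-1}\min\{\epsilon^{-1},d\})$ epochs. Cai, Altschuler and Diakonikolas [CAD25] then proved the same bound for the number of cycles, in any order.

Equal upper bounds do not say which algorithm is faster. In the experiments of [CAD25, §4], the cyclic algorithm wins even when cost is measured in entries touched, so memory access is not the whole explanation. On the other hand, for general quadratic objectives cyclic coordinate descent can lose a factor of order $n^2$ [SY21]. This leaves a basic question:

> *On a given matrix, how does Osborne's original algorithm compare with random Osborne, and how much does the choice of cyclic order matter?*

### 1.1 Contribution

We show that the answer does not depend on the matrix. Up to lower-order terms, all fixed orders are equally fast, and each is exactly twice as fast as random Osborne. Write $u_k$ for the cyclic iterate after $k$ cycles and $z_s$ for the random iterate after $s$ epochs.

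**Theorem 1 (Main result).** *Let $A$ be balanceable and fix any cyclic order. For $K\ge1$ and $\epsilon,\delta\in(0,1)$, put*
$$\Lambda=\log(2K/\delta),\qquad R=L^{5/4}K^{3/8}+L^2+\Lambda .$$
*There is an integer $J=O(\Lambda R^2/\epsilon)$ such that the following hold with probability at least $1-\delta$.*

1. *(Scalings.) $\|u_k-z_{2k}\|_\infty=O(R)$ for all $k\le K$.*
2. *(Matrices.) $\|M(u_k)-M(z_{2k})\|_1\le\epsilon\|M(u_k)\|_1$ for all but $O(L\Lambda R^2/\epsilon^4)$ values of $k\le K$.*
3. *(Norms.) For all $k\le K$,*
$$\varphi(u_{k+J})\le e^{\epsilon}\varphi(z_{2k})\qquad\text{and}\qquad \varphi(z_{2k+J})\le e^{\epsilon}\varphi(u_k).$$

*The same statements hold deterministically when $z_{2k}$ and $z_{2k+J}$ are replaced by the iterates of any other fixed order after $k$ and $k+J$ cycles.*

The constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ hides powers of $L$ and $\Lambda$. In particular, $J=\tilde O(K^{3/4}/\epsilon)$. For the time needed to approach the minimum norm, the slack $e^\epsilon$ can be removed.

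**Corollary 1.** *Fix a constant $\Delta\in(0,1)$. Let $K_{\rm cyc}$ and $K_{\rm rand}$ be the numbers of cycles and epochs that the two algorithms need to reach $\varphi\le e^{\Delta}\min\varphi$. Then $K_{\rm cyc}=\tilde O(d^2)$, and with probability at least $1-\delta$,*
$$|K_{\rm rand}-2K_{\rm cyc}|=\tilde O(d^{7/4}).$$

Already for tridiagonal matrices $K_{\rm cyc}$ can be $\tilde\Omega(d^2)$, and then $K_{\rm rand}/K_{\rm cyc}\to2$ (§4). To our knowledge, this is the first comparison of variants of Osborne's algorithm that holds on every input. Theorem 2 in §3.2 complements it by identifying the inputs on which many cycles are needed.

Two limitations should be stated. First, the error terms are of lower order only when $K$ exceeds a polynomial in $L$, $\Lambda$ and $1/\epsilon$. Some such condition is necessary (§4). Second, we compare scalings, matrices and norms. We do not prove a factor of two for the first time at which the imbalance drops below $\epsilon$.

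**Analysis overview.** We compare both algorithms with the Jacobi iteration, which updates all indices simultaneously. An epoch updates each index once on average, and it corresponds to one Jacobi step. A cycle corresponds to two. The reason is that when adjacent indices read each other's values, exactly one of the two values comes from the previous cycle. A round trip along an edge therefore takes one cycle, but two Jacobi steps.

To use this observation we lift $G_A$ to an infinite layered graph. There the cyclic and Jacobi iterations become two runs of the same algorithm, with different starting points. The runs need not be close enough to linearize, since their matrix entries may differ by huge factors. Our key lemma (Lemma 5) is an energy inequality for their difference that holds at any distance. It confines the effect of the starting points to a small neighborhood. A separate argument (Lemma 6) shows that a discrepancy of size $R$ costs only about $R^2$ cycles.

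### 1.2 Further Related Work

**Linear iterations.** For linear systems, the factor of two is classical. Young [You54] showed that Gauss–Seidel has twice the asymptotic rate of Jacobi for consistently ordered matrices. Our lift can be viewed as making an arbitrary order consistent. For Stieltjes matrices, the factor persists for all orders in the limit of slow convergence [Kah58, Var62]. The closest predecessor of our result is [GOPV17], which shows that cyclic coordinate descent has a better asymptotic worst-case rate than the randomized method on quadratics with M-matrix Hessians. See also [GOVW20] for reshuffling, [YD26] for the Kaczmarz method, and [Kwo26] for Gibbs samplers. These are results about linear maps. They can describe Osborne's algorithm only near its limit, whereas Theorem 1 covers the whole trajectory.

**Nonlinear comparisons.** Saha and Tewari [ST13] showed that cyclic coordinate descent is no slower than gradient descent, assuming isotonicity and initialization at a sub- or supersolution. Zhu et al. [ZZK+26] compare sequential and simultaneous block updates for small step sizes over bounded time horizons. For balancing in the maximum norm, Schulman and Sinclair [SS17] conjectured that the choice between random and cyclic indices matters little.

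**Techniques.** Order-preserving maps that commute with adding constants are nonexpansive [CT80]. Giving two evolutions separate time variables is Kruzhkov's device [Kru70], and Lemma 4 is in the spirit of Chernoff's $\sqrt n$ lemma [Che68]. Exponentially weighted energies come from Gaussian heat kernel bounds [Dav87, Car85]. All the estimates we need are proved below.

## 2 Preliminaries

**Notation.** Throughout, $A$ is balanceable and $n\ge2$. Multiplying $A$ by a constant does not change the iterates, so we assume $\sum_{ij}A_{ij}=1$. Then every nonzero entry is at least $1/\kappa$, and $L\ge\log n\ge\log2$. Put
$$\Phi=\log\varphi,\qquad g(u)=\|\nabla\Phi(u)\|_1=\|r(u)-c(u)\|_1/\varphi(u)\le2 .$$
Both $\varphi$ and $\Phi$ are convex. If $i$ maximizes $u(i)$, then
$$r_i(u)\ge1/\kappa. \tag{1}$$
Hence $\Phi\ge-L$ everywhere, while $\Phi(0)=0$.

**The update map.** An update of index $i$ replaces $u(i)$ by
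$$T_i(u)=\tfrac12\log\sum_jA_{ji}e^{u(j)}-\tfrac12\log\sum_jA_{ij}e^{-u(j)}. \tag{2}$$
The Jacobi iteration is the map $T=(T_1,\dots,T_n)$. It commutes with adding a constant to all coordinates. Given $u$ and $i$, define the averages
$$\mathbb E_{\rm in}f=\frac{\sum_jM_{ji}(u)f(j)}{c_i(u)},\qquad \mathbb E_{\rm out}f=\frac{\sum_jM_{ij}(u)f(j)}{r_i(u)}.$$
Neither they nor $T_i(u)$ depend on $u(i)$.

**Lemma 1.**

(a) *An update of $i$ decreases $\varphi$ by $(\sqrt{r_i}-\sqrt{c_i})^2$ and does not increase $\|r-c\|_1$.*

(b) *Applying the same update, or the map $T$, to two vectors does not increase their $\ell_\infty$ distance.*

(c) *If $|q|\ge1$ and $w=v-u$, then, with the averages taken at $u$,*
$$e^{q(T_i(v)-T_i(u))}\le\sqrt{\mathbb E_{\rm in}[e^{qw}]\;\mathbb E_{\rm out}[e^{qw}]}.$$

*Proof.* The update replaces both $r_i$ and $c_i$ by $\sqrt{r_ic_i}$, which gives the decrease. The entries change by $|r_i-c_i|$ in total. So the other imbalances grow by at most the amount removed at $i$. This proves (a). By (2),
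$$T_i(v)-T_i(u)=\tfrac12\log\mathbb E_{\rm in}[e^{w}]-\tfrac12\log\mathbb E_{\rm out}[e^{-w}].$$
The right side averages the logarithms of two power means of $e^w$, of orders $1$ and $-1$. It therefore lies between $\min w$ and $\max w$, which gives (b). Monotonicity of power means in their order gives (c). ∎

**Descent.** The next lemma restates the progress bounds of [CAD25] and [AP23] in the form we need.

**Lemma 2.** *A cycle in any order, started at $u$, decreases $\Phi$ by at least $g(u)^2/30$. A uniformly random update decreases $\Phi$ by at least $g(u)^2/(4n)$ in expectation.*

*Proof.* Each entry is updated twice in a cycle. Let $M^0,M^1,M^2$ collect the values of the entries after zero, one and two of their updates. Put $\alpha_j=\|\sqrt{M^j}-\sqrt{M^{j-1}}\|_2$, with entrywise square roots, and let $\varphi=\varphi(u)$. One update moves the square roots by squared distance
$$(\sqrt{r_i}+\sqrt{c_i})(r_i^{1/4}-c_i^{1/4})^2\le(\sqrt{r_i}-\sqrt{c_i})^2 .$$
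Hence $\alpha_1^2+\alpha_2^2\le D$, where $D\le\varphi$ is the decrease of $\varphi$ over the cycle. In particular, $\|\sqrt{M^1}\|_2\le2\sqrt\varphi$. Each index is balanced just after its own update, so by Cauchy–Schwarz,
$$\|r(u)-c(u)\|_1\le\|M^0-M^1\|_1+\|M^0-M^2\|_1\le\big(3\alpha_1+2(\alpha_1+\alpha_2)\big)\sqrt\varphi\le\sqrt{29D\varphi}.$$
Thus $D/\varphi\ge g(u)^2/30$. For a random update, use $\|r-c\|_1^2\le4\varphi\sum_i(\sqrt{r_i}-\sqrt{c_i})^2$ and Lemma 1(a). In both cases, conclude with $\log(1-x)\le-x$. ∎

## 3 The Factor of Two

### 3.1 Proof of Theorem 1

We first need a point at which all updates are small. An exact balancing would be too far from the origin, since its norm can be of order $dL$. The following lemma gives a substitute whose norm does not depend on $d$.

**Lemma 3.** *For every $\eta\in(0,L]$ there is $y\in\mathbb R^n$ with*
$$\|y\|_\infty\le2L^2/\eta,\qquad\|T(y)-y\|_\infty\le\eta,\qquad\varphi(y)\le1 .$$
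*Consequently, $\|T^s(0)\|_\infty\le5L\sqrt s$ for all $s\ge0$.*

*Proof.* Let $b=(\eta/L)^2\le1$. By Lemma 1(b), the map $T/(1+b/2)$ is a contraction. Let $y$ be its fixed point, and evaluate $M,r,c$ at $y$. Then $T(y)-y=\frac b2y$, which means that $c_i=e^{by(i)}r_i$ for all $i$. Hence $\langle\nabla\varphi(y),y\rangle=\sum_i(r_i-c_i)y(i)\le0$, and convexity gives $\varphi(y)\le\varphi(0)=1$.

Let $y_{\max}=\max_iy(i)$, and consider the convex function $f(t)=\log\sum_ir_ie^{ty(i)}$. We have $f(0)\le0$, and $f(t)\ge ty_{\max}-L$ by (1). For $t\in(0,1]$, Hölder's inequality gives
$$e^{f(t+b)}=\sum_{ij}M_{ij}e^{ty(j)}=\sum_{ij}\big(M_{ij}e^{ty(i)}\big)^{1-t}\big(A_{ij}e^{ty(i)}\big)^{t}\le e^{(1-t)f(t)}\big(e^{ty_{\max}}\big)^t\le e^{f(t)+tL}.$$
By convexity of $f$,
$$y_{\max}-\frac Lt\le\frac{f(t)-f(0)}t\le\frac{f(t+b)-f(t)}b\le\frac{tL}b .$$
Taking $t=\sqrt b$ yields $y_{\max}\le2L/\sqrt b=2L^2/\eta$. The vector $-y$ is the corresponding fixed point for $A^\top$, so it obeys the same bound. It follows that $\|T(y)-y\|_\infty=\frac b2\|y\|_\infty\le\eta$.

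Finally, Lemma 1(b) gives $\|T^s(0)\|_\infty\le2\|y\|_\infty+s\eta$. For $s\ge1$, take $\eta=L/\sqrt s$. ∎

We now define a reference trajectory. Fix parameters $\eta>0$ and $q\in\mathbb R$ with
$$|q|\ge2,\qquad\theta:=6|q|\eta\le\tfrac12 .$$
Then $\eta\le1/24<L$. Let $y$ be as in Lemma 3, put $Y=2L^2/\eta$, and define
$$x_s=T^s(y)\quad(s\ge0),\qquad x_s=y+\operatorname{sign}(q)\,\eta s\mathbf 1\quad(s<0).$$
The defect $a_s=x_s-T(x_{s-1})$ vanishes for $s\ge1$. For $s\le0$ it equals $y-T(y)+\operatorname{sign}(q)\eta\mathbf 1$. Thus, for all $s\in\mathbb Z$ and all $i$,
$$\|x_s-y\|_\infty\le\eta|s|,\qquad|a_s(i)|\le2\eta,\qquad q\,a_s(i)\ge0. \tag{3}$$
For $s\ge0$ we also have
$$\|x_s-T^s(0)\|_\infty\le Y,\qquad\|x_s\|_\infty\le Y+5L\sqrt s. \tag{4}$$

Random Osborne follows this trajectory at one step per epoch.

**Lemma 4.** *For all $s\ge0$ and all $i$, we have $\mathbb E\,e^{q(z_s(i)-x_s(i))}\le2e^{|q|Y+\theta^2s}$.*

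*Proof.* Let $\hat z_t$ be the iterate after $t$ random updates, so that $z_s=\hat z_{ns}$. For $s\in\mathbb Z$, put
$$F_t(s)=\max_i\mathbb E\,e^{q(\hat z_t(i)-x_s(i))}.$$
Suppose that update $t+1$ picks $i$. By (3), Lemma 1(c) and the AM–GM inequality,
$$e^{q(\hat z_{t+1}(i)-x_s(i))}\le\tfrac12\big(\mathbb E_{\rm in}+\mathbb E_{\rm out}\big)\big[e^{q(\hat z_t-x_{s-1})}\big].$$
The averages are taken at $x_{s-1}$, so their weights are deterministic. The chosen index is independent of $\hat z_t$. Therefore
$$F_{t+1}(s)\le\big(1-\tfrac1n\big)F_t(s)+\tfrac1nF_t(s-1).$$
With $\lambda=|q|\eta\le\theta$, (3) gives $F_0(s)\le e^{|q|Y}(e^{\lambda s}+e^{-\lambda s})$. By induction,
$$F_t(s)\le e^{|q|Y}\sum_{\pm}e^{\pm\lambda s}\Big(1+\frac{e^{\mp\lambda}-1}{n}\Big)^t .$$
Set $t=ns$ and use $e^x-1-x\le x^2$ for $|x|\le1$. ∎

For the cyclic algorithm, relabel the indices so that the order is $1,\dots,n$. The *lifted graph* has vertices $(i,h)$ with $i\in\{1,\dots,n\}$ and $h\in\mathbb Z$. For each $A_{ij}>0$ and each $h$, it has an edge joining $(\max\{i,j\},h)$ and $(\min\{i,j\},h-1)$. This edge is directed from the copy of $i$ to the copy of $j$, and we call $h$ its *height*.

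The outgoing and incoming edges of $(i,h)$ correspond bijectively to the nonzero entries of row $i$ and column $i$. Its neighbors have the form $(j,h-1)$ with $j<i$, or $(j,h+1)$ with $j>i$.

A cycle on the lifted graph updates all copies of $1$, then all copies of $2$, and so on. Copies of the same index are never adjacent. We consider two labelings of the vertices. Initially ($k=0$), and after the update of $(i,h)$ in cycle $k$, they are
$$U(i,h)=u_k(i),\qquad X(i,h)=x_{2k+h}(i).$$
The labeling $U$ evolves by exact Osborne updates. To see how $X$ evolves, consider the update of $(i,h)$ in cycle $k$, and put $s=2k+h$.

- A neighbor $(j,h-1)$ with $j<i$ has already been updated in this cycle, so it holds $x_{2k+h-1}(j)=x_{s-1}(j)$.
- A neighbor $(j,h+1)$ with $j>i$ has not, so it holds $x_{2(k-1)+h+1}(j)=x_{s-1}(j)$.

The new label is $x_s(i)=T_i(x_{s-1})+a_s(i)$. So $X$ also evolves by Osborne updates, up to the defect $a_s$. This is the source of the factor of two.

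We measure the difference $W=U-X$ on edges. Let $e$ be an edge of height $h$, directed from a copy of $i$ to a copy of $j$. At any moment, define
$$M_e=A_{ij}e^{X(\mathrm{tail}(e))-X(\mathrm{head}(e))},\qquad\omega_e=e^{-\theta|h|},\qquad\xi_e=\sqrt{\omega_eM_e}\;e^{qW(\mathrm{last}(e))}.$$
Here $\mathrm{last}(e)$ is the most recently updated endpoint of $e$. Initially it is the endpoint with the larger index.

**Lemma 5 (Energy Lemma).** *Throughout cycle $k$, every edge satisfies*
$$\xi_e^2\le\frac{45}{\theta}\,e^{2|q|Y+5\theta^2k}.$$

*Proof.* We first bound the initial energy. By (3), an edge of height $h$ initially has
$$M_e\le M_{ij}(y)e^{\eta(2|h|+1)},\qquad|W(\mathrm{last}(e))|\le Y+\eta|h| .$$
Since $2\eta+2|q|\eta\le\theta/2$ and $\varphi(y)\le1$,
$$\|\xi\|_2^2\le e^{2|q|Y+\eta}\sum_{h\in\mathbb Z}e^{-\theta|h|/2}\le\frac5\theta\,e^{2|q|Y}. \tag{5}$$
The same estimate, with constants depending on $k$, shows that all sums below converge.

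Next consider the update of a single vertex $\nu$. Use primes for values after the update, and let $a$ be the defect. Because the order is fixed, the endpoints of each edge are updated alternately. So for every edge $e$ at $\nu$,
$$\xi_e=\sqrt{\omega_eM_e}\,e^{qw_e},\qquad\xi_e'=\sqrt{\omega_eM_e'}\,e^{qw'},$$
where $w_e$ is the value of $W$ at the other endpoint and $w'$ is the new value at $\nu$. We claim that
$$\sum_{e\ni\nu}\xi_e'^{\,2}\le\gamma\sum_{e\ni\nu}\xi_e\xi_e',\qquad\gamma:=\cosh^2\theta. \tag{6}$$

Let $r$ and $c$ be the sums of $M_e$ over the outgoing and incoming edges of $\nu$. Let $\mathbb E_{\rm out}$ and $\mathbb E_{\rm in}$ be the averages over these edges with weights proportional to $M_e$. With $\mu=\sqrt{rc}$, the update gives $r'=\mu e^{a}$ and $c'=\mu e^{-a}$, and it leaves the averages unchanged. Put
$$\alpha=\mathbb E_{\rm in}[\omega],\quad\beta=\mathbb E_{\rm out}[\omega],\quad P=\mathbb E_{\rm in}[\omega e^{qw}],\quad Q=\mathbb E_{\rm out}[\omega e^{qw}].$$
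The weights $\omega_e$ at $\nu$ are within a factor $e^\theta$ of one another. Symmetrizing over pairs of edges gives $\alpha\,\mathbb E_{\rm in}[1/\omega]\le\cosh\theta$, and likewise $\beta\,\mathbb E_{\rm out}[1/\omega]\le\cosh\theta$.

Apply Lemma 1(c) with exponent $q/2$, use $qa\ge0$, and then apply Cauchy–Schwarz:
$$e^{qw'}\le\mathbb E_{\rm in}[e^{qw/2}]\;\mathbb E_{\rm out}[e^{qw/2}]\le\cosh\theta\,\sqrt{\frac{PQ}{\alpha\beta}} .$$
Since $|a|\le2\eta\le\theta/2$ and $|\log(\beta/\alpha)|\le\theta$,
$$\sum_{e\ni\nu}\omega_eM_e'=\mu(e^{-a}\alpha+e^a\beta)=2\mu\sqrt{\alpha\beta}\,\cosh\!\big(a+\tfrac12\log\tfrac\beta\alpha\big)\le2\mu\sqrt{\alpha\beta}\,\cosh\theta .$$
Finally, by AM–GM and $rc=r'c'=\mu^2$,
$$\sum_{e\ni\nu}\omega_e\sqrt{M_eM_e'}\,e^{qw_e}=\sqrt{cc'}\,P+\sqrt{rr'}\,Q\ge2\mu\sqrt{PQ}.$$
The product of the first two bounds is $2\gamma\mu\sqrt{PQ}$. Comparing with the third and multiplying by $e^{qw'}$ proves (6).

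Now sum (6) over a full cycle. Let $\xi^0,\xi^1,\xi^2$ collect the values of the edges after zero, one and two of their updates in this cycle. In the Euclidean norm,
$$\|\xi^1\|^2+\|\xi^2\|^2\le\gamma\big(\langle\xi^0,\xi^1\rangle+\langle\xi^1,\xi^2\rangle\big)\le\gamma\|\xi^1\|\big(\|\xi^0\|+\|\xi^2\|\big). \tag{7}$$
The right side is at most $\|\xi^1\|^2+\frac{\gamma^2}4(\|\xi^0\|+\|\xi^2\|)^2$. Hence
$$\|\xi^2\|\le\frac{\gamma}{2-\gamma}\|\xi^0\|=\frac{1+\sinh^2\theta}{1-\sinh^2\theta}\|\xi^0\|\le e^{5\theta^2/2}\|\xi^0\|,$$
where the last step uses $\sinh^2\theta\le1.1\,\theta^2$ for $\theta\le1/2$. Inequality (7) also gives $\|\xi^1\|\le\gamma(\|\xi^0\|+\|\xi^2\|)\le3\max\{\|\xi^0\|,\|\xi^2\|\}$. The lemma follows from (5) by induction on $k$. ∎

Choosing the parameters now shows that both algorithms track the Jacobi iteration.

**Proposition 1.** *For every fixed order and every $k\ge1$,*
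$$\|u_k-T^{2k}(0)\|_\infty=O\big(L^{5/4}k^{3/8}+L^2\big).$$
*With probability at least $1-\delta$, the same bound holds for $z_{2k}$, with an additional term $O(\log(1/\delta))$.*

*Proof.* Let $N=\max\{1,k/L^2\}$, and choose
$$q=\pm2N^{1/8},\qquad\eta=N^{-3/8}/24 .$$
Then $\theta=N^{-1/4}/2$ and $Y=48L^2N^{3/8}$. For $s\ge0$, the vector $x_s$ does not depend on the sign of $q$.

Consider an edge $e$ at $(i,0)$ just after this vertex is updated in cycle $k$. Then $W(\mathrm{last}(e))=u_k(i)-x_{2k}(i)$ and $\omega_e\ge e^{-1/2}$. The endpoints of $e$ hold coordinates of $x_{2k}$ and $x_{2k-1}$. By (4), $M_e\ge\kappa^{-1}e^{-2Y-10L\sqrt{2k}}$. Applying Lemma 5 with both signs of $q$ gives
$$|u_k(i)-x_{2k}(i)|\le Y+\frac1{|q|}\Big(\frac52\theta^2k+\frac L2+Y+5L\sqrt{2k}+\frac12\log\frac{75}\theta\Big).$$
Since $k\le NL^2$, every term is $O(L^2N^{3/8})$.

For random Osborne, apply Lemma 4, Markov's inequality, and a union bound over $i$ and the sign of $q$. With probability at least $1-\delta$,
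$$\|z_{2k}-x_{2k}\|_\infty\le Y+\frac{2\theta^2k+\log(4n/\delta)}{|q|}=O\big(L^2N^{3/8}+\log(1/\delta)\big).$$
To finish, use $\|x_{2k}-T^{2k}(0)\|_\infty\le Y$ and $L^2N^{3/8}\le L^{5/4}k^{3/8}+L^2$. ∎

The last ingredient converts a distance between scalings into a delay. The comparison point $v$ is arbitrary and need not be a minimizer.

**Lemma 6 (Catch-up Lemma).** *Suppose that $\|u-v\|_\infty\le\rho$.*

(a) *Any $J$ cycles started at $u$, in arbitrary orders, reach $\Phi\le\Phi(v)+30\rho^2/J$.*

(b) *If $\rho\ge1/2$, then $\lceil8\rho^2/\epsilon\rceil\lceil\log_2(1/\delta)\rceil$ epochs started at $u$ reach $\Phi\le\Phi(v)+\epsilon$ with probability at least $1-\delta$.*

*Proof.* Whenever the algorithm updates an index, apply the same update to a copy of $v$. By Lemma 1, the copy stays within distance $\rho$ of the iterate, and its objective never exceeds $\Phi(v)$. By convexity, the gap $\Gamma=(\Phi-\Phi(v))_+$ at every iterate therefore satisfies
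$$\Gamma\le\rho\,g. \tag{8}$$
By Lemma 2, each cycle either makes $\Gamma$ zero or decreases it by at least $\Gamma^2/(30\rho^2)$. In the latter case $1/\Gamma$ grows by at least $1/(30\rho^2)$. This proves (a).

For (b), let $D_i\ge0$ be the decrease of $\Phi$ caused by updating $i$. Lemma 2 and (8) give $\sum_iD_i\ge\Gamma^2/(4\rho^2)$. Since $\Gamma\le2\rho\le4\rho^2$, also $\sum_i\min\{D_i,\Gamma\}\ge\Gamma^2/(4\rho^2)$. So the gap $\Gamma_t$ after $t$ updates satisfies
$$\mathbb E\Gamma_{t+1}\le\mathbb E\Gamma_t-\frac{(\mathbb E\Gamma_t)^2}{4n\rho^2},$$
and hence $\mathbb E\Gamma_t\le4n\rho^2/t$. By Markov's inequality, a block of $\lceil8\rho^2/\epsilon\rceil$ epochs reaches $\Gamma\le\epsilon$ with probability at least $1/2$. This holds conditionally on the past for each successive block, because (8) remains valid. ∎

*Proof of Theorem 1.* Apply Proposition 1 for each $1\le k\le K$ with failure probability $\delta/(3K)$. This proves part 1: with probability at least $1-\delta/3$, all the distances are at most some deterministic $\rho=O(R)$, and we may assume $\rho\ge1$.

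On this event, the first inequality of part 3 is Lemma 6(a). For the second, condition on $z_{2k}$, apply Lemma 6(b) with failure probability $\delta/(3K+3)$, and take a union bound over $0\le k\le K$.

For part 2, put $g_0=\epsilon^2/(8\rho)$. Suppose that $u=u_k$ and $z=z_{2k}$ satisfy $g(u),g(z)\le g_0$. Regard $p=M(u)/\varphi(u)$ and $p'=M(z)/\varphi(z)$ as probability distributions. By Pinsker's inequality,
$$\|p-p'\|_1^2\le\sum_{A_{ij}>0}(p_{ij}-p'_{ij})\log\frac{p_{ij}}{p'_{ij}}=\langle\nabla\Phi(u)-\nabla\Phi(z),\,u-z\rangle\le2g_0\rho=\frac{\epsilon^2}4 .$$
Convexity also gives $|\Phi(u)-\Phi(z)|\le g_0\rho=\epsilon^2/8$. Therefore
$$\frac{\|M(u)-M(z)\|_1}{\varphi(u)}\le\frac\epsilon2+e^{\epsilon^2/8}-1\le\epsilon .$$

It remains to count the times at which $g>g_0$. Since $\Phi$ stays in $[-L,0]$, Lemma 2 allows at most $30L/g_0^2$ such cycles.

For random Osborne, Lemma 2 bounds the expected number of individual iterates with $g>g_0/e$ by $4e^2nL/g_0^2$, from any reachable state. By Markov's inequality and restarting, their number is $O(nL\Lambda/g_0^2)$ with probability at least $1-\delta/3$. At most $L$ epochs decrease $\Phi$ by more than $1$. If any other epoch ends with $g>g_0$, then all $n$ of its iterates have $g>g_0/e$, by Lemma 1(a). So only $O(L\Lambda/g_0^2)=O(L\Lambda R^2/\epsilon^4)$ epochs end with $g>g_0$. This proves part 2.

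For two fixed orders, the same proof uses only the deterministic parts of Proposition 1 and Lemmas 2 and 6. ∎

### 3.2 Discussion and extensions

We first remove the slack in the target norm.

*Proof of Corollary 1.* At a minimizer $u_*$ every entry of $M(u_*)$ is at most $1$, so $u_*(i)-u_*(j)\le L$ along each edge. After a shift, $\|u_*\|_\infty\le dL$.

Let $k(t)$ be the first cycle at which $\Phi\le\min\Phi+t$. By Lemma 6(a), $k(\Delta/2)\le K:=\lceil60d^2L^2/\Delta\rceil$. While the gap exceeds $\Delta/2$, Lemma 2 and (8) show that each cycle decreases it by at least $\Delta^2/(120d^2L^2)$. So for $\epsilon\le\Delta/2$,
$$k(\Delta-\epsilon)-k(\Delta+\epsilon)\le1+240\,\epsilon\,d^2L^2/\Delta^2 .$$
Part 3 of Theorem 1 gives
$$K_{\rm rand}\le2k(\Delta-\epsilon)+J,\qquad k(\Delta+\epsilon)\le\lceil K_{\rm rand}/2\rceil+J .$$
(The second inequality is trivial if $\lceil K_{\rm rand}/2\rceil>K$.) Here $J=\tilde O(d^{3/2}/\epsilon)$. Since $K_{\rm cyc}=k(\Delta)$, taking $\epsilon=\Delta d^{-1/4}/2$ completes the proof. ∎

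Theorem 1 determines the ratio of the two runtimes. The same tools also estimate the runtime itself on each input, even when the order changes from cycle to cycle. For $\tau\ge\min\varphi$, define
$$\rho(\tau)=\min\{\|v\|_\infty:\varphi(v)\le\tau\}.$$
Thus $e^{2\rho(\tau)}$ is the smallest condition number of a diagonal matrix $D$ with $\|DAD^{-1}\|_1\le\tau$.

**Theorem 2 (Runtime on a given matrix).** *Run Osborne's algorithm from $0$, with an arbitrary order in each cycle.*

(a) *After $\lceil30\rho(\tau)^2/\epsilon\rceil$ cycles, $\varphi\le e^\epsilon\tau$.*

(b) *After $K$ cycles, the iterate has $\ell_\infty$ norm $O(L\sqrt K+L^2)$. Hence reaching $\varphi\le\tau$ takes at least $\Omega(\rho(\tau)^2/L^2)-O(L^2)$ cycles.*

Part (a) is Lemma 6(a), and part (b) is proved in Appendix A. For constant $\epsilon$, the number of cycles is thus the squared logarithm of the required condition number, up to powers of $L$ and the slack $e^\epsilon$.

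Theorem 2 also limits what reshuffling can gain. If any sequence of orders reaches norm $\tau$ in $K$ cycles, then every sequence of orders reaches $e^\epsilon\tau$ in $O((L^2K+L^4)/\epsilon)$ cycles. This holds even if the first sequence was chosen with full knowledge of $A$.

## 4 Illustrative Examples

The matrices in this section are not normalized.

**The ratio tends to two.** Let $A$ be tridiagonal with $A_{i,i+1}=1$ and $A_{i+1,i}=0.01$, in the spirit of the hard instance of [KKS97]. Then $d=n-1$, $L=O(\log n)$ and $\min\varphi=0.2(n-1)$. The AM–GM inequality on the superdiagonal gives
$$\varphi(v)\ge(n-1)\,e^{-2\|v\|_\infty/(n-1)} .$$
So coming within a factor $2$ of the minimum requires $\|v\|_\infty\ge(n-1)/3$. By Theorem 2 and Corollary 1, every fixed order has $K_{\rm cyc}=\tilde\Theta(n^2)$, and with high probability
$$K_{\rm rand}/K_{\rm cyc}=2\pm\tilde O(n^{-1/4}).$$
At time $K=K_{\rm cyc}$ the iterate has norm $\tilde\Theta(\sqrt K)$, so the error in part 1 of Theorem 1 is indeed of lower order. Note that this matrix already has imbalance $O(1/n)$ at $u=0$. Bounds on the imbalance alone therefore do not detect the slow decrease of its norm.

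**The order must be fixed.** Suppose that $G_A$ is bipartite with sides $V_1$ and $V_2$, and alternate between the orders $(V_1,V_2)$ and $(V_2,V_1)$. The first half of every cycle after the first changes nothing. So $2k-1$ such cycles have the same effect as $k$ cycles of the fixed order $(V_1,V_2)$, and the factor of two is lost.

**A delay of order $1/\epsilon$ is necessary.** Let $n=4$ and $0<t\le1/20$, and take the nonzero entries
$$A_{12}=e,\qquad A_{21}=1/e,\qquad A_{23}=A_{32}=t,\qquad A_{34}=A_{43}=1 .$$
Updating index $1$ first balances $A$ exactly, with $\min\varphi=4+2t$. Random Osborne does this with probability $1/4$.

Now use the order $(2,1,3,4)$. After two updates, $u(2)-u(3)\in[0.9,1]$ and $\varphi\le\min\varphi+1.1t$. Every index always satisfies $r_ic_i\ge1$, so an update of size $b$ decreases $\varphi$ by $2\sqrt{r_ic_i}(\cosh b-1)\ge b^2$. The squares of all later updates thus sum to at most $1.1t$. By Cauchy–Schwarz, $u(2)-u(3)$ changes by at most $\sqrt{2.2Kt}$ during the first $K$ cycles.

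For $K\le1/(14t)$ we still have $u(2)-u(3)\ge1/2$. Then $\varphi\ge4+2t\cosh(1/2)>e^{t/20}\min\varphi$. Taking $\epsilon=t/20$ shows that the dependence of $J$ on $\epsilon$ is optimal up to logarithms.

## 5 Conclusion

The cyclic and random versions of Osborne's algorithm share their best known worst-case bound, but they do not share their speed. On every matrix, both follow the Jacobi iteration up to lower-order terms, at two steps per cycle and one step per epoch respectively. This gives a rigorous advantage to the cyclic algorithm used in practice, and shows that the choice of fixed order affects only lower-order terms.

We do not know whether the exponents $3/8$ and $3/4$ are optimal. It also remains open whether the factor of two holds for the stopping time of the imbalance criterion.

## Appendix A. Changing Orders

*Proof of Theorem 2(b).* Let $K\ge1$ and $\eta=\min\{1/8,L/\sqrt K\}$. Take $y$ from Lemma 3, and put $Y=2L^2/\eta$ and $q=\pm1/(8\eta)$. Define
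$$S=M(y)+M(y)^\top,\qquad\pi_i=\sum_jS_{ij},\qquad\|Z\|_\pi^2=\sum_i\pi_iZ(i)^2 .$$
Since $\|T(y)-y\|_\infty\le\eta$, we have $\pi_i\le2\sqrt{r_i(y)c_i(y)}\,\cosh\eta$.

For the current iterate $u$, let $Z(i)=e^{q(u(i)-y(i))}$. By Lemma 1(c) at $y$ and the AM–GM inequality, the value $Z'(i)$ produced by an update of $i$ satisfies
$$\pi_iZ'(i)\le e^{1/8}\cosh\eta\sum_jS_{ij}Z(j)\le\frac65\sum_jS_{ij}Z(j),$$
where $Z(j)$ denotes the current value at $j$.

Now let $Z$ and $Z'$ be the vectors before and after a cycle. Multiply the last inequality by $Z'(i)$ and sum over $i$:
$$\|Z'\|_\pi^2\le\frac65\Big(\sum_{j\text{ before }i}S_{ij}Z'(i)Z'(j)+\sum_{j\text{ after }i}S_{ij}Z'(i)Z(j)\Big)\le\frac65\Big(\frac12\|Z'\|_\pi^2+\|Z'\|_\pi\|Z\|_\pi\Big).$$
The last step uses the symmetry of $S$ and Cauchy–Schwarz. Thus $\|Z'\|_\pi\le3\|Z\|_\pi$, whatever the order.

Initially $\|Z\|_\pi\le\sqrt2\,e^{|q|Y}$, and $\pi_i\ge\kappa^{-1}e^{-2Y}$ for every $i$. After $K$ cycles, therefore,
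$$q\,(u(i)-y(i))\le|q|Y+K\log3+L+Y .$$
Using both signs of $q$, and $|q|\ge1$, we conclude that
$$\|u\|_\infty\le3Y+8\eta(K\log3+L)=O(L\sqrt K+L^2).$$
If $\varphi(u)\le\tau$, then $\rho(\tau)\le\|u\|_\infty$, which gives the stated lower bound on $K$. ∎
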